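# The price of bounded storage in decomposition methods for linear programs with dual block-angular structure

Claude

*Autonomous unpublished manuscript*

This paper determines what a priori bounded storage costs a decomposition method that must reach an exact solution. Storage is measured in real registers updated by arbitrary semialgebraic maps, and the linking variables range over a given polytope. For every method with $s$ registers there are problems with two blocks and three linking variables on which it needs arbitrarily many block solves, although the cutting-plane and proximal bundle methods solve them in $O(s\log s)$ iterations by keeping all cuts. This holds, for a suitable rule of breaking ties in the blocks, even if the method is randomized and treats one block exactly in each subproblem. In contrast, the worst case over all problems with $M$ cuts is hardly affected. A randomized descent method, with storage independent of $M$ and polynomial in the dimension and $1/\eta$, needs at most $(1+\eta)M+1$ oracle calls on average. For adaptive separation oracles in any fixed dimension of at least four, the optimal excess over $M$ is of order $M/s$, up to a power of $\log s$ and an additive constant.

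## 1. Introduction

This paper studies the storage needed for solving by decomposition the linear program

$$
\begin{aligned}
&\text{minimize } \sum_{i=1}^n\langle c^i,z^i\rangle \quad\text{over all } z^i\in R^{n_i},\ x\in X\\
&\text{satisfying } A_iz^i+B_ix\le b^i\quad\text{for } i=1,\dots,n,
\end{aligned}\tag{1.1}
$$

where $X\subset R^N$ is a given polytope. We assume that the optimal value $f_i(x)$ of the $i$-th block is finite for all $x\in R^N$. Then $f_i$ is a maximum of finitely many affine functions, and every such maximum arises from some block. Problem (1.1) becomes

$$
\text{minimize } f(x)=\sum_{i=1}^n f_i(x)\quad\text{over all } x\in X.\tag{1.2}
$$

Cutting-plane methods [10] approximate $f$ by the linearizations, or cuts, found so far. Since the number of cuts may be huge, one usually deletes or aggregates them [11]. Kiwiel [12] gave a method that treats one block exactly in each subproblem and represents the remaining blocks by at most $N+2$ cuts. He stressed that it combines descent, a priori bounded storage and finite termination. Ruszczyński's method [18] is of a related type. The termination proof in [12] uses the finiteness of the number of sets of cuts, and does not say how much is lost by bounding the storage. We answer this question in two senses.

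The first comparison is made problem by problem, and there the loss is unbounded. Suppose that a method keeping all cuts stops after $k$ iterations. One might hope to match it within some function of $k$ by selecting, aggregating or recomputing cuts, or by solving blocks exactly. Theorem 3.1 shows that this requires of order $k/\log k$ registers, already for $N=3$ and $n=2$. It applies to all methods, deterministic or randomized, whose operations are semialgebraic. The order $k/\log k$ is best possible in this model for matching Kelley's method. Thus no bound on storage in terms of $N$ and $n$ is sufficient.

The second comparison is between worst cases over all problems with at most $M$ cuts in $R^d$, where $d=N+1$ for (1.2). With unlimited storage, $M+1$ calls of a separation oracle suffice and $M$ may be needed. Let $T_d(M,s)$ be the best expected number of calls that a method with $s$ registers can guarantee against an adaptive separation oracle. Theorems 5.3 and 6.1 give, for fixed $d\ge4$, $M\ge7$ and all sufficiently large $s$,

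$$
M+\frac{M}{16s}-8\ \le\ T_d(M,s)\ \le\ M+O\Big(\frac{M\log^7 s}{s}\Big)+1.\tag{1.3}
$$

The method that attains the upper bound has the three properties stressed in [12]. Its storage is polynomial in $d$, but its arithmetic work per iteration need not be.

We now comment on related work. Volume-reducing methods [19] keep $O(N)$ cuts, and exact solutions can be found with a number of calls that depends on a condition number [5]. The bounds (1.3) hold for arbitrary real data. The lower bounds on memory in [14, 20] concern high dimensions and memory that is subquadratic in the dimension. Here the dimension is fixed and the storage may be arbitrarily large. A benefit of large bundles is proved in [13] for bundle sizes at least equal to the number of pieces. Linear programs can be solved in small space when all constraints can be scanned repeatedly [1], but an oracle does not allow such scans.

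Several of our tools are borrowed. The first lower bound uses the graphs of Paul, Tarjan and Celoni [17], and the idea of Dwork, Naor and Wee [6] of reading a pebbling off a completed computation. We replace their compression argument by a count of transcendence degrees. Our method uses $\varepsilon$-nets [8] in the spirit of Clarkson [4], the hyperplane queries of Megiddo [15], and a variant of Meiser's point location [16].

Section 2 describes the methods considered. Section 3 compares them on individual problems. The new method is stated in Section 4 and analyzed in Section 5. Section 6 proves the lower bound in (1.3), and Section 7 concludes.

We denote by $\partial\psi$ the subdifferential of a convex function $\psi$, by $|\cdot|$ the Euclidean norm or the cardinality, and by $\log$ the binary logarithm.

## 2. Methods with bounded storage

A *block solve* receives an index $i$ and a closed proper convex function $\psi$ whose domain lies in $X$. It returns $x$, $f_i(x)$ and $g$ such that

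$$
x\in\operatorname{Argmin}(f_i+\psi),\qquad g\in\partial f_i(x),\qquad -g\in\partial\psi(x).\tag{2.1}
$$

If $\psi$ is the indicator function of a point, this is the usual evaluation of $f_i$ and a subgradient. Linear and quadratic functions $\psi$ on $X$ give price-directive and proximal subproblems. The subproblems of [12], with the constraint $x\in X$ added, arise when $\psi$ is a polyhedral model of the other blocks plus a quadratic term.

A *method with $s$ registers* has a state $\sigma_j\in R^s$, with $\sigma_0=0$. Its $j$-th request $(i,\psi)$ is determined by $\sigma_{j-1}$. The next state $\sigma_j$ is determined by $\sigma_{j-1}$ and the answer. Both dependencies are semialgebraic. For $\psi$ this means that the set of triples $(\sigma_{j-1},x,r)$ with $\psi(x)\le r$ is semialgebraic. The maps may vary with $j$. They may also depend on random variables $\omega_1,\dots,\omega_j$, each with countably many values.

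Thus between two requests the method may use any fixed finite number of arithmetic operations and comparisons, extract roots, and solve linear or quadratic programs. It may store cuts, aggregates, ellipsoids or any other algebraic combinations of its data. Some restriction on the maps is necessary, since an arbitrary map can encode any number of reals in one.

We say that the method *finds a minimizer* within $T$ requests if one of the first $T$ returned points solves (1.2). A method that has computed a solution can submit it at the cost of one request.

We shall use the following consequence of the Tarski–Seidenberg theorem [3].

**(A)** A point that is uniquely defined by a first-order formula over the reals, with parameters in a subfield $E$, has coordinates algebraic over $E$.

The reference method keeps all its cuts.

**ALGORITHM 2.1.**

STEP 0 (INITIALIZATION). Select $y^0\in X$ and $\nu\in\{0,1\}$. Set $k=0$.

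STEP 1 (EVALUATION). Compute $f(y^k)$ and $g^k\in\partial f(y^k)$. If $g^k=0$, terminate.

STEP 2 (TRIAL POINT FINDING). Choose a center $x^k\in X$ by any rule. Let $y^{k+1}$ minimize over $X$ the function

$$
\max_{j\le k}\{f(y^j)+\langle g^j,x-y^j\rangle\}+\frac\nu2|x-x^k|^2 .
$$

Increase $k$ by 1 and go to Step 1.

For $\nu=0$ this is Kelley's method. For $\nu=1$ it is the proximal bundle method with any rule for serious steps. The usual further optimality tests may be added, but our examples do not need them.

## 3. Comparison on individual problems

Fix a triangle $D\subset R^2$ with rational vertices whose interior contains the closed unit disc. We write points of $R^3$ as $x=(\xi,u)$ with $\xi\in R^2$, and let

$$
X=\{(u\zeta,u):\zeta\in D,\ 0\le u\le1\},\qquad p_0=(0,0,1).
$$

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Consider any method with $s\ge2$ registers, any integer $T$ and any $\delta>0$. Then there are polyhedral convex functions $f_1,f_2$ on $R^3$, and a fixed rule for breaking ties in (2.1), such that*

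*(a) Algorithm 2.1 with $y^0=p_0$ terminates at a minimizer of $f_1+f_2$ on $X$ within $Cs\log s$ iterations, for both values of $\nu$ and all choices of centers;*

*(b) the given method finds a minimizer within $T$ block solves with probability at most $\delta$.*

*If the method is deterministic, each $f_i$ can be taken to have at most $4T+Cs\log s$ pieces.*

The proof uses the pebble game on an acyclic directed graph. One starts with no pebbles. A pebble may be removed at any time, and may be placed on any vertex all of whose immediate predecessors carry pebbles. By [17], for every $s\ge2$ there is an acyclic graph $G$ with $O(s\log s)$ vertices and indegrees at most two, some vertex of which cannot be reached with $s+1$ pebbles.

We first show that any such graph occurs in the dependence of trial points on earlier cuts.

**LEMMA 3.2.** *Let $G$ be an acyclic graph with $|G|$ vertices and indegrees at most two. There are $K\le3|G|$, affine functions $r_1,\dots,r_K$ on $R^3$ and points $p_1,\dots,p_{K+1}$ such that*

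*(a) $p_t$ is the unique minimizer of $u$ over $\{x\in X: r_a(x)\le0\text{ for }a<t\}$;*

*(b) $r_t(p_t)>0>r_t(p_0)$ for $1\le t\le K$;*

*(c) the graph $\Gamma$ on $\{1,\dots,K+1\}$, with an arc $a\to t$ whenever $a<t$ and $r_a(p_t)=0$, contains the path $1\to2\to\dots\to K+1$ and a copy of $G$ with some arcs subdivided once.*

*These properties persist, with the same $\Gamma$, under small perturbations of the $r_t$.*

*Proof.* We take $r_t(\xi,u)=\theta_t-u-\langle b_t,\xi\rangle$ with $\theta_t=\tau^{K+1-t}$ and a small $\tau>0$. To choose the nonzero vectors $b_t$, consider the lines and polygons

$$
L_t=\{\zeta:1+\langle b_t,\zeta\rangle=0\},\qquad \Pi_t=\{\zeta\in D:1+\langle b_a,\zeta\rangle\ge0\text{ for }a\le t\}.
$$

We keep the lines $L_t$ and the three side lines of $D$ in general position, so that no two are parallel and no three are concurrent. Then $\langle b_t,\cdot\rangle$ has a unique maximizer $\zeta_t$ on $\Pi_{t-1}$, and $\zeta_t$ lies on exactly two of the lines defining $\Pi_{t-1}$.

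Each index is a *wall* or a *floor*. For a wall, $|b_t|=1$, so $L_t$ is tangent to the unit circle. For a floor, $b_t$ is so short that $L_t$ misses $D$. Hence each wall $a$ contributes an edge to every $\Pi_t$ with $t\ge a$, and this edge maximizes $\langle-b_a,\cdot\rangle$. A floor $t$ can therefore be *aimed* at any earlier wall $a$: if the direction of $b_t$ is close to that of $-b_a$, then $\zeta_t\in L_a$. Both kinds of choice are compatible with general position.

Go through the vertices $v$ of $G$ in topological order. For each predecessor of $v$, append a floor aimed at the wall of that predecessor. Then append a wall for $v$.

The point $p_1$ is the apex $0$ of $X$. Consider the linear program defining $p_{t+1}$, with its variables divided by $\theta_t$. As $\tau\to0$, its upper bound on $u$ tends to infinity, and its other constraints tend to those of the program

$$
\text{minimize } u\quad\text{subject to } \xi\in u\Pi_{t-1},\quad u\ge0,\quad u+\langle b_t,\xi\rangle\ge1 .
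$$

This program has the unique solution $(\zeta_t,1)/(1+\langle b_t,\zeta_t\rangle)$, at which exactly three constraints are active. These constraints are therefore linearly independent and have positive multipliers. Such a solution stays unique, and keeps its active set, under small perturbations.

For small $\tau$ we thus obtain (a) and $p_{t+1}=O(\theta_t)$, which gives (b). We also obtain the arc $t\to t+1$ for every $t$, and the arc $a\to t+1$ whenever $t$ is a floor aimed at $a$. In the latter case $t+1$ is either the wall of the current vertex $v$ or the floor just before that wall. This proves (c). The same stability proves the last assertion. ■

The next lemma hides each cut everywhere except at the point where Algorithm 2.1 will find it.

**LEMMA 3.3.** *Let affine functions $\ell_0,\dots,\ell_{K+1}$ and points $p_0,\dots,p_{K+1}\in X$ satisfy*

$$
\ell_t(p_t)>\ell_a(p_t)\quad\text{for all } a\ne t.\tag{3.1}
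$$

*Then there are affine functions $q_1,q_2,\dots$ with rational coefficients and with $q_j(p_t)<\ell_t(p_t)$ for all $j,t$, such that the supremum $F$ of all the $\ell_t$ and $q_j$ is finite on $R^3$ and*

*(a) $F$ is differentiable at each $p_t$, with linearization $\ell_t$;*

*(b) near any other point $x\in X$, $F$ is the maximum of finitely many $q_j$, and $F(x)>\max_t\ell_t(x)$.*

*Proof.* Let $\ell=\max_t\ell_t$ and $\varphi(x)=\max_t\{\ell_t(x)+\mu|x-p_t|^2\}$. By (3.1), for small $\mu>0$ the $t$-th term is the largest near $p_t$. Let $\operatorname{dist}(x)$ be the distance from $x$ to $\{p_0,\dots,p_{K+1}\}$.

If $\operatorname{dist}(x)>0$, then $\varphi(x)>\ell(x)$. Take a linearization of $\varphi$ at $x$, lower it slightly, and approximate its coefficients by rationals. Since $\varphi$ is strongly convex, we obtain a rational affine function $q^x$ with $q^x<\varphi$ on $R^3$ and $q^x(x)>\ell(x)$. We may require that its coefficients be within $\operatorname{dist}(x)$ of those of the linearization.

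For each integer $j$, the compact set $\{x\in X:2^{-j}\le\operatorname{dist}(x)\le2^{1-j}\}$ is covered by finitely many of the open sets $\{q^x>\ell\}$ with $x$ in that compact set. Let $q_1,q_2,\dots$ be all the functions so selected. Then $\ell_t\le F\le\varphi$, which proves (a).

The linearization of $\varphi$ at $x$ tends to $\ell_t$ as $x\to p_t$. Hence, for any $\varepsilon>0$ and any bounded set, all but finitely many $q_j$ are below $\ell+\varepsilon$ on that set. Near a point $x\in X$ with $\operatorname{dist}(x)>0$, some $q_j$ exceeds $\ell+\varepsilon$ for some $\varepsilon>0$. This proves (b). ■

*Proof of Theorem 3.1.* Let $\mathbb F$ be the field generated by the coefficients in the descriptions of all the maps that the method may use. It is countable. Apply Lemma 3.2 to the graph $G$ of [17]. Perturb the $r_t$ so that their $4K$ coefficients are algebraically independent over $\mathbb F$.

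(i) *The problem.* Choose a rational $\gamma$ with $u(p_{K+1})<\gamma<1$. For positive rationals $\Lambda,\lambda_1,\dots,\lambda_K$ put

$$
\ell_0=\Lambda u,\qquad \ell_t=\Lambda(u+\lambda_tr_t)\quad(1\le t\le K),\qquad \ell_{K+1}=\Lambda\gamma .
$$

If all $\lambda_a$ are large, then $\max_{a<t}\ell_a$ is an exact penalty function for the program in Lemma 3.2(a), and $p_t$ is its unique minimizer on $X$. Choosing $\lambda_K,\lambda_{K-1},\dots,\lambda_1$ successively large, we also obtain (3.1), by Lemma 3.2(a) and (b).

A unique minimum of a polyhedral function on a polytope is sharp. So for large $\Lambda$ and $1\le t\le K+1$,

$$
p_t\ \text{ is the unique minimizer on $X$ of }\ 2\max_{a<t}\ell_a+\frac\nu2|\cdot-x|^2\ \text{ for every } x\in X.\tag{3.2}
$$

By the definition of $\Gamma$,

$$
\ell_a(p_t)=\ell_0(p_t)\quad\text{for every arc } a\to t.\tag{3.3}
$$

Let $e$ be a small affine function such that the $4(K+1)$ coefficients of $\ell_1,\dots,\ell_K,e$ are algebraically independent over $\mathbb F$. Both blocks receive the pieces $\ell_0,\dots,\ell_K$. The first block also receives $\ell_{K+1}+e$, and the second $\ell_{K+1}-e$. Then (3.1) holds in each block, and Lemma 3.3 gives functions $F_1$ and $F_2$.

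Let $f_i^m$ be the maximum of the $K+2$ pieces of block $i$ and its first $m$ functions $q_j$. The sum $f_1^m+f_2^m$ coincides with $2\ell_t$ near $p_t$. By (3.2), Algorithm 2.1 generates $p_0,p_1,\dots,p_{K+1}$ and then terminates with a zero gradient. Since $K=O(s\log s)$, assertion (a) holds for every $m$.

(ii) *The answers.* We break ties in (2.1) as follows. If some $p_t$ is a minimizer, return the first such point. Otherwise return the lexicographically smallest minimizer. Then return the lexicographically smallest admissible $g$.

Apply this rule to $F_i$ and to $f_i^m$. These functions have the same gradient at $p_t$, so $p_t$ is a minimizer for both or for neither. Suppose that the answer for $F_i$ is a point $x$ other than the $p_t$. By convexity, the lexicographic answer is the same for every convex function that agrees with $F_i$ near $x$. In view of Lemma 3.3(b), this has two consequences:

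- By (A), the answer is algebraic over $\mathbb F(\sigma)$, where $\sigma$ is the current state.
- The answer for $f_i^m$ is the same for all large $m$.

The answer at $p_0$ is rational.

Fix $\omega_1,\dots,\omega_T$ and run the method on $F_1,F_2$ for $T$ requests. A request *visits* $t\in\{1,\dots,K+1\}$ if it returns $p_t$. We shall show that $K+1$ is never visited.

(iii) *Counting transcendence degrees.* For $0\le j\le T$ consider the requests $j+1,\dots,T$. Let $Y_j$ be the set of vertices $a$ such that one of these requests visits an immediate successor of $a$ in $\Gamma$ before any of them has visited $a$. We claim that

$$
|Y_j|\le\operatorname{trdeg}\big(\mathbb F(\sigma_j)/\mathbb F\big).\tag{3.4}
$$

List the vertices as $a_1,\dots,a_{K+1}$ in the order of their first visits after request $j$, with the unvisited ones last. Put $E_0=\mathbb F(\sigma_j)$. Obtain $E_l$ from $E_{l-1}$ by adjoining the four coefficients of $\ell_{a_l}$ (those of $e$ if $a_l=K+1$), and also the coordinates of $p_{a_l}$ if $a_l$ is visited. By (A), part (ii) and induction, all states from $\sigma_j$ until just before the first visit to $a_l$ are algebraic over $E_{l-1}$.

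Let $a=a_l$. Suppose that $a$ is visited, and let $\psi$ and $g$ belong to its first visit. Since $-g\in\partial\psi(p_a)$, the point $p_a$ is the unique minimizer of $\psi+\frac12|\cdot-w|^2$, where $w=p_a-g\in R^3$. By (A), both $p_a$ and $g$ are algebraic over $E_{l-1}(w)$. Hence the point and the gradient together raise the transcendence degree by at most three. If $a$ is not visited, the gradient alone raises it by at most three.

The constant coefficient adds at most one more. It adds nothing if $a\in Y_j$, because then $E_{l-1}$ contains the coordinates of a point $p_t$ satisfying (3.3). Therefore

$$
4(K+1)\le\operatorname{trdeg}(E_{K+1}/\mathbb F)\le\operatorname{trdeg}(E_0/\mathbb F)+4(K+1)-|Y_j|,
$$

which is (3.4).

(iv) *Pebbling.* By (3.4), $Y_0=\emptyset$ and $|Y_j|\le s$ for all $j$. If request $j$ visits no vertex, then $Y_j=Y_{j-1}$. If it visits $t$, then all immediate predecessors of $t$ belong to $Y_{j-1}$, and $Y_j\subset Y_{j-1}\cup\{t\}$. So the sets $Y_j$ describe a legal play on $\Gamma$ with at most $s+1$ pebbles, in which every visited vertex receives a pebble.

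Suppose that $K+1$ is visited. Because of the path in Lemma 3.2(c), every vertex of $\Gamma$ then receives a pebble at some time. Regard a vertex $v$ of $G$ as pebbled whenever its copy in $\Gamma$, or a vertex subdividing an arc that leaves this copy, carries a pebble. This is a legal play on $G$ with at most $s+1$ pebbles that reaches every vertex. This contradicts the choice of $G$.

(v) *Conclusion.* By (ii), for each outcome of $\omega_1,\dots,\omega_T$ the run on $f_1^m,f_2^m$ agrees with the run on $F_1,F_2$ for all large $m$. Choose $m$ so that the runs agree with probability at least $1-\delta$. In such a run no returned point equals $p_{K+1}$. By (3.1) and Lemma 3.3(b), the value of the solved block at each returned point exceeds that of its piece $\ell_{K+1}\pm e$. The objective value there is thus greater than the minimum $2\Lambda\gamma$. This proves (b).

A deterministic method has only one run. For each answer $(x,g)$ with $x$ different from all $p_t$, retain at most four functions $q_j$ that are active at $x$ and have $g$ in the convex hull of their gradients. Discard all other $q_j$. The answers still satisfy (2.1), and we break ties in their favour. This proves the last assertion. ■

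The order $s\log s$ cannot be lowered. To see this, fix $N$ and $n$, suppose that equal requests get equal answers, and let Kelley's method choose lexicographically smallest minimizers. Each trial point is then determined by at most $N+1$ earlier cuts. So the first $k$ iterations define a graph with indegrees at most $N+1$. By [9], any vertex of such a graph can be reached with $O(k/\log k)$ pebbles, and hence any cut can be recomputed with that many cuts in storage.

The graph can be extended by one vertex by trying all sets of at most $N+1$ cuts and testing the resulting solution against each of the other cuts. One register suffices to encode the graph and the position in this finite procedure. Thus $O(k/\log k)$ registers reproduce $k$ iterations, with a number of requests bounded in terms of $k$.

## 4. The method

We turn to the worst case. Consider the problem

$$
\text{minimize }\langle c,z\rangle\quad\text{over all } z\in P_0\cap\bigcap_{h\in\mathcal H}h.\tag{4.1}
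$$

Here $P_0\subset R^d$ is a given polytope contained in a given simplex $\Delta_0$, and $\mathcal H$ is an unknown family of at most $M$ closed halfspaces, called cuts. Given a trial point in $P_0$, a *separation oracle* accepts it if it is feasible, and otherwise returns any cut that it violates. The oracle may be *adaptive*: it may choose its answers, and $\mathcal H$ itself, on the basis of past trial points, provided that all answers are correct for the final $\mathcal H$.

Problem (1.2) has this form with $z=(x,u)$ and $d=N+1$, provided that evaluations return only finitely many linearizations, as in [12]. One evaluation at $y^0\in X$ gives a linearization $\ell$. We minimize $u$ over $P_0=\{(x,u):x\in X,\ \ell(x)\le u\le f(y^0)\}$, and the other linearizations are the cuts.

Let $\rho$ be the least objective value of an accepted point, initially $+\infty$. For a list $B$ of cuts, let $[B]$ be their intersection and put

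$$
Z(B)=\{z\in[B]:\langle c,z\rangle<\rho\}.
$$

We say that $B$ *clears* a convex set $P$ if $P\cap Z(B)=\emptyset$. This remains true when $\rho$ decreases. By Helly's theorem, at most $d+1$ cuts of $B$ suffice to clear $P$, and we reduce every list returned by a procedure in this way. Our aim is to clear $P_0$.

*Ordinary iterations* clear a polytope $P$ using a list $E$. As long as $E$ does not clear $P$, we submit a minimizer of $\langle c,\cdot\rangle$ on $P\cap[E]$ to the oracle. A returned cut is added to $E$. An accepted point decreases $\rho$, after which $E$ clears $P$.

For lists $S$ and $I$ of cuts, let $\operatorname{err}(S,I)$ be the largest number of entries of $I$ violated by one point of $[S]$. It is zero if $[S]$ is empty.

**LEMMA 4.1.** *(a) For $0<\varepsilon<1$ there is $m(\varepsilon)=O(d\varepsilon^{-1}\log(2/\varepsilon))$ such that a list $S$ of $m(\varepsilon)$ independent uniform draws from any list $I$ satisfies $\mathbf E\operatorname{err}(S,I)\le\varepsilon|I|$.*

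*(b) For any nonempty finite family of simplices in $R^d$ there is a polytope $Q$, spanned by at most $q=O(d^2\log2d)$ of their vertices, such that every convex set disjoint from $Q$ meets at most half of the simplices.*

*Proof.* We use the $\varepsilon$-net theorem [2, 8]. For a set system of VC dimension $V\ge1$ on a finite probability space, $O(\varepsilon^{-1}(V\log(2/\varepsilon)+\log(2/\delta)))$ independent draws meet all sets of measure greater than $\varepsilon$, with probability at least $1-\delta$.

The sets $\{h:z\notin h\}$, $z\in R^d$, form a system of VC dimension at most $d+1$. The theorem with both parameters equal to $\varepsilon/2$ gives (a).

For (b), associate with each open halfspace the set of simplices that meet it. On $l$ simplices this gives at most $((d+1)l+1)^{d+1}$ sets, so the VC dimension is $O(d\log2d)$. Hence there are $O(d\log2d)$ simplices of the family such that any open halfspace meeting more than half of the family meets one of them. Let $Q$ be their convex hull.

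Given a convex set disjoint from $Q$, pick one of its points in each simplex that it meets. The convex hull of these points lies in an open halfspace disjoint from $Q$. This proves (b). ■

The following procedure clears a polytope $P$ contained in a simplex $\Sigma$. It works only in a few polytopes with few vertices, all of which satisfy a given list $S$. The caller specifies how Step 2 is carried out.

**PROCEDURE 4.2.** COVER$(\Sigma,P,S)$.

STEP 0. Set $B=\emptyset$. Let $\mathcal T$ be the pulling triangulation of $\Sigma\cap[S]$ for the lexicographic order of vertices.

STEP 1. If no simplex of $\mathcal T$ meets $P\cap Z(B)$, return $S\cup B$. Otherwise apply Lemma 4.1(b) to the simplices that meet it, obtaining $Q$.

STEP 2. Clear $P\cap Q$, add the clearing cuts to $B$, and go to Step 1.

The maximal simplices of $\mathcal T$, which are the ones counted here, correspond to chains of faces. So there are at most $(|S|+d+1)^d$ of them. After Step 2 the convex set $P\cap Z(B)$ is disjoint from $Q$, and the number of simplices meeting it is at least halved. Thus COVER uses at most $1+d\log(|S|+d+1)$ polytopes $Q\subset\Sigma\cap[S]$. The list it returns clears $P$.

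The main algorithm clears a polytope $P$ contained in a simplex $\Delta$. It has integer parameters $L,m_1,m_2$, and we put $r=m(1/(2d+2))$. Problem (4.1) is solved by calling CLEAR$(\Delta_0,P_0,\emptyset)$.

**ALGORITHM 4.3.** CLEAR$(\Delta,P,S)$.

STEP 0 (INITIALIZATION). Set $C=\emptyset$. Throughout, $W$ denotes $P\cap Z(C)$, and the inclusion $W\subset\Delta$ is maintained.

STEP 1 (CUT GENERATION). Set $E=\emptyset$. Run COVER$(\Delta,P\cap\Delta,S)$, clearing each $P\cap Q$ by ordinary iterations with the common list $E$. If it returns $B$, return $C\cup B$. However, as soon as $|E|=L$, abandon this run, set $S'=E$ and go to Step 2.

STEP 2 (CUT SELECTION). Let $U$ be the list of cuts in $S$ that do not contain $\Delta$. If $U$ is empty, go to Step 4. Otherwise choose a list $V$ of at most $r$ cuts of $U$ with $\operatorname{err}(V,U)\le|U|/(2d+2)$. Perform Step 3 for each $h\in V$, and repeat Step 2.

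STEP 3 (LOCALIZATION). Add $h$ to $C$. Whenever $W$ becomes empty in this step, return $C$. While $\Delta$ has a vertex $a\notin h$ and a vertex $b\in\operatorname{int}h$, do the following.

- (i) Let $w$ be the point of the segment $[a,b]$ on the boundary of $h$. Let $\Sigma$ be the simplex spanned by $w$ and the vertices of $\Delta$ other than $a$ and $b$.
- (ii) Run COVER$(\Sigma,P\cap\Sigma,S\cup S')$. We call this run a *section*. Clear each $P\cap Q$ by the recursive call CLEAR$(\Sigma,P\cap Q,S'')$, where $S''$ is the union of the samples of the earlier recursive calls made by this section.
- (iii) Add the returned cuts to $C$, and add the sample of the section to $S'$. Replace $a$ or $b$ by $w$ so that $\Delta$ still contains $W$.

When no such pair of vertices remains, replace $\Delta$ by $\Delta\cap h$.

STEP 4 (STORAGE REDUCTION). Reduce $C$ to at most $2d(d+1)$ cuts, preserving $W\subset\Delta$. Set $S=S'$ and go to Step 1.

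We now explain the rules.

The *sample* of a recursive call consists of $m_1$ independent uniform draws from all the cuts that the oracle returned during that call, at any depth. The sample of a section is defined likewise, with $m_2$ draws. It is empty if there were no such cuts. Samples are built by reservoir sampling: the $t$-th cut overwrites each position independently with probability $1/t$. A sample has no influence on the run until its call or section has ended.

In Step 3(iii) the convex set $W$ misses $\Sigma$. Hence it lies in one of the two simplices into which $\Sigma$ divides $\Delta$. Each replacement puts one more vertex on the boundary of $h$, so each $h$ causes at most $d$ sections. At the end $\Delta\cap h$ is $\Delta$ or one of its faces.

Once all of $V$ has been processed, the vertices of $\Delta$ lie in $[V]$. Together they violate at most half of $U$. Thus each pass through Step 2 at least halves $U$, and Step 4 is reached with $\Delta\subset[S]$.

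Step 4 is possible because $\Delta$ is an intersection of at most $2d$ halfspaces. For each of them, $d+1$ cuts of $C$ clear the part of $P$ outside it. Finally, the inclusion $W\subset\Delta$ shows that the list returned in Step 1 clears $P$.

## 5. Convergence

A *phase* is one pass through Steps 1–4. Let $0<\eta\le1$, $\lambda=\log(2d/\eta)$ and $\bar S=(2d/\eta)^\kappa$, where $\kappa$ is a large absolute constant. Put

$$
R=\lceil1+d\log(\bar S+d+1)\rceil,\qquad A=\lceil dr(1+\log\bar S)\rceil,\qquad p=(A+1)Rq+d+1,
$$

$$
L=\Big\lceil\frac{3R(AR+1)}{\eta}\Big\rceil,\qquad m_1=m\Big(\frac{\eta}{6dRp}\Big),\qquad m_2=m\Big(\frac{\eta}{12dp}\Big).
$$

As long as all lists passed to COVER have at most $\bar S$ entries, each run of COVER uses at most $R$ polytopes, and each phase has at most $A$ sections. Then $|S'|\le L+Am_2$ and $|S''|\le Rm_1$. So the next list passed to COVER has at most

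$$
2(L+Am_2+Rm_1)=O(d^{11}\lambda^7/\eta)\tag{5.1}
$$

entries. The constant in (5.1) grows only polynomially with $\kappa$, so (5.1) is below $\bar S$ when $\kappa$ is large. By induction, these bounds hold throughout.

**LEMMA 5.1.** *Suppose that a phase starts with the list $S$. Then all trial points from that moment until the end of the call, including those of its recursive calls, lie in the convex hull of at most $p$ points of $[S]$.*

*Proof.* The trial points of the phase lie in the polytopes $Q\subset[S]$ of its at most $A+1$ runs of COVER. These have at most $(A+1)Rq$ vertices in total. The trial points of all later phases lie in the simplex $\Delta\subset[S]$ reached at Step 4. ■

The number of trial points in Lemma 5.1 is unbounded. But a cut violated by any of them is violated by one of only $p$ points. This is why samples of fixed size suffice.

**LEMMA 5.2.** *Among the first $k$ oracle calls, let $T_k$ be the number that return a cut. Let $T_k'$ be the number whose cut is violated by a later one of the first $k$ trial points. Then $\mathbf ET_k'\le\frac\eta3\,\mathbf ET_k$.*

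*Proof.* Suppose that a returned cut $h$ is violated by a later trial point $z$. Consider the deepest call of CLEAR during which both events occur.

The cut was not generated in Step 1 of this call. Indeed, such a cut belongs to $E$ and then to $S'$. So it is satisfied in the rest of Step 1, in all sections of its phase and, by Lemma 5.1, in all later phases.

Hence $h$ was generated during a recursive call $J$ made by a section $I$ of this call. We also write $J$ and $I$ for their lists of returned cuts, and $S_J,S_I$ for their samples. There are two cases.

1. The point $z$ belongs to a later recursive call made by $I$. The input of each such call contains $S_J$. By Lemma 5.1, the trial points of all these calls lie in the convex hull of at most $Rp$ points of $[S_J]$. So this case occurs for at most $Rp\operatorname{err}(S_J,J)$ entries of $J$.

2. The point $z$ belongs to a later section of the same phase, or to a later phase. Now $S_I\subset S'$. So all such trial points lie in the convex hull of at most $ARq+p\le2p$ points of $[S_I]$. This case occurs for at most $2p\operatorname{err}(S_I,I)$ entries of $I$.

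Summing over all recursive calls and sections that end before $k$ oracle calls have been made, we get

$$
T_k'\le Rp\sum_J\operatorname{err}(S_J,J)+2p\sum_I\operatorname{err}(S_I,I).
$$

Condition on the run up to the end of a given call or section, without revealing its own sample. That sample has not yet been used, so it consists of independent uniform draws from a fixed list. Lemma 4.1(a) gives

$$
\mathbf ET_k'\le\frac{\eta}{6d}\,\mathbf E\Big(\sum_J|J|+\sum_I|I|\Big).
$$

Each recursive call lowers the dimension of the simplex. Hence an oracle call belongs to at most $d$ recursive calls and at most $d$ sections, and the last sum is at most $2dT_k$. ■

**THEOREM 5.3.** *Let $0<\eta\le1$. For any problem (4.1) with at most $M$ cuts and any adaptive separation oracle, Algorithm 4.3 has the following properties.*

*(a) Each accepted point strictly decreases $\rho$. For every outcome of the sampling the algorithm terminates. The last accepted point then solves (4.1), and (4.1) is infeasible if no point was accepted.*

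*(b) Between oracle calls it stores, besides the data $P_0$ and $c$, only $O(d^{12}\eta^{-1}\log^7(2d/\eta))$ cuts, points and counters. It does not need to know $M$.*

*(c) The expected number of oracle calls is at most $(1+\eta)M+1$.*

*Proof.* (a) Descent is a property of ordinary iterations. We prove termination by induction on $\dim\Delta$. Each phase is finite by the induction hypothesis. A phase that does not end its call generates $L$ distinct cuts in Step 1. By Lemma 5.1, all later trial points of the call satisfy these cuts. So a call has at most $1+M/L$ phases. At termination $P_0$ is cleared, which means that no feasible point has a value below $\rho$.

(b) At most $d+1$ calls are active at once. Each holds lists and unfinished samples whose total size is of the order (5.1). It also holds $O(d(A+R))$ clearing cuts, two simplices and the vertices of its current $Q$. Its polytope $P$ is the intersection of $P_0$ with the polytopes $Q$ of the enclosing calls. The triangulations need not be stored, since $\Sigma$ and $S$ determine them.

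(c) If the oracle returns the same cut twice, then the later trial point violates the earlier copy. Hence $T_k\le M+T_k'$, and Lemma 5.2 gives $\mathbf ET_k\le M/(1-\eta/3)$. By monotone convergence, the total number $T$ of returned cuts obeys the same bound.

Each execution of Step 1 produces at most $R$ accepted points. The very first produces at most one, because its triangulation is $\{\Delta_0\}$. Every other execution is caused by an abandoned one: it either opens one of the at most $AR$ recursive calls of that phase, or opens the next phase. There are at most $T/L$ abandoned executions. So the number of accepted points is at most

$$
1+R(AR+1)T/L\le1+\eta T/3 .
$$

The expected number of calls is therefore at most $1+M(1+\eta/3)/(1-\eta/3)\le1+(1+\eta)M$. ■

A recursive call that does not consult the oracle returns from its first Step 1. All choices in the algorithm can be made by finite enumeration and linear programming. Hence the number of operations between two oracle calls is bounded in terms of $d$, $\eta$ and the description of $P_0$. The algorithm is thus a method with $O(d^{13}\lambda^7/\eta)$ registers, and the upper bound in (1.3) follows.

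## 6. A matching lower bound

We use the model of Section 2, with trial points as requests. The decision to stop and the output are also semialgebraic functions of the state. The method is *correct* if its output is always right when it stops. We take $d=4$, since further variables can be fixed at zero.

**THEOREM 6.1.** *Let $P_0=[0,1]\times[-1,1]^3$, $c=(0,0,0,-1)$ and $M\ge7$. For every correct method with $s$ registers there is an adaptive separation oracle with at most $M$ cuts for which the expected number of calls is at least $M+M/(16s)-8$.*

*Proof.* Write $z=(w,y_1,y_2,v)$, $w_1=w$ and $w_2=1-w$. Let $K=M-6$ and $\theta_t=\exp(-\tau^{K+1-t})$ for $t=1,\dots,K$, where $\tau$ is large.

(i) *First stage.* The oracle keeps two intervals $[\alpha_i,\beta_i]$, both initially $[-1,1]$. At call $t\le K$ it takes $i=1$ if $w\ge1/2$, and $i=2$ otherwise.

- If $y_i\ge w_i(\alpha_i+\beta_i)/2$, it replaces the $i$-th interval by its lower third and returns the upper cut $y_i\le\beta_iw_i+\theta_t$.
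- Otherwise it replaces the interval by its upper third and returns the lower cut $y_i\ge\alpha_iw_i-\theta_t$.

The trial point violates the cut, because $\theta_t<3^{-K}/2$ for large $\tau$. The problem remains feasible, as is seen by taking $y_i=\alpha_iw_i$. A correct method cannot stop before making $K$ calls, since the next cut could remove its output.

Put $g=\lfloor K/(8s)\rfloor$. Then

$$
K+(g-1)/2>M+M/(16s)-8 ,\tag{6.1}
$$

so we may assume that $g\ge2$.

(ii) *Second stage.* One of the four kinds of cut has occurred at least $K/4$ times. By symmetry, suppose that these are the upper cuts with $i=1$. Divide the first $2sg$ of them into $2s$ consecutive groups of size $g$, and choose one group uniformly at random. Write its cuts as

$$
y_1\le b_jw+\vartheta_j,\qquad \vartheta_j=\theta_{t_j},\qquad j=1,\dots,g,\tag{6.2}
$$

where $t_1<\dots<t_g$. Let $b_0$ be the value of $\beta_1$ just before call $t_1$. Then $1\ge b_0>b_1>\dots>b_g\ge-1$. Using the final values of $\alpha_1$ and $\alpha_2$, the oracle adds the six inequalities

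$$
\alpha_1w\le y_1\le b_0w,\qquad y_2=\alpha_2w_2,\qquad 2w\le\vartheta_g,\qquad v\le y_1-(b_0+b_1)w/2.\tag{6.3}
$$

On $P_0$ these imply all first-stage cuts outside the group. For a later upper cut with $i=1$, slope $\beta$ and offset $\theta_t$, this follows from $y_1\le\beta w+2w\le\beta w+\theta_t$. For the other cuts it follows from the nesting of the intervals.

From now on the oracle returns the first violated inequality of (6.3), if there is one. Otherwise it returns the violated cut (6.2) with the largest $j$, and it accepts if there is none. For large $\tau$, every solution of the resulting problem has

$$
w=w^*=\vartheta_1/(b_0-b_1).
$$

(iii) *Orders of magnitude.* Order the field of real rational functions of $\theta_1,\dots,\theta_K$ by their signs as $\tau\to\infty$, and let $\mathcal R$ be its real closure. By quantifier elimination, a first-order statement about $\theta$ holds in $\mathcal R$ if and only if it holds over the reals for all large $\tau$. Hence, for fixed random choices, we may follow the first $K+g$ calls in $\mathcal R$.

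Each nonzero $a\in\mathcal R$ has a unique *exponent* $(e_1,\dots,e_K)$ with rational entries such that $|a|/\prod_t\theta_t^{e_t}$ lies between two positive reals. If the exponent is nonzero, the index of its first nonzero entry is the *level* of $a$. The exponents of a real closed subfield $E$ containing the reals form a rational vector space. Its dimension equals the number of levels occurring in $E$. We need two standard facts on valuations [7].

- The number of levels of $E$ is at most its transcendence degree over the reals. Indeed, elements with linearly independent exponents are algebraically independent.
- If $t$ is not a level of $E$, then $t$ is the only new level of the real closure of $E(\theta_t)$. Indeed, the terms of a polynomial in $\theta_t$ over $E$ have distinct exponents, and algebraic extensions add only rational multiples of exponents.

(iv) *Counting the calls.* Let $E$ be the real closure of the field generated over the reals by the state after the first stage. It has at most $s$ levels. The $2s$ groups occupy disjoint ranges of indices. So, with probability at least $1/2$, no level of $E$ lies in $[t_1,t_g]$. Assume this, and let $E_j$ be the real closure of $E(\vartheta_j,\dots,\vartheta_g)$. The levels of $E_j$ in $[t_1,t_g]$ are exactly $t_j,\dots,t_g$.

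We claim that if the state lies in $E_j$ with $j\ge2$, then the next state lies in $E_{j-1}$. The trial point has coordinates in $E_j$, and the coefficients of (6.3) lie in $E_g$. So it suffices to show that no cut (6.2) with index $l\le j-2$ is returned.

Suppose that the trial point satisfies (6.3) and violates such a cut. Then

$$
\vartheta_l<y_1-b_lw\le2w\le\vartheta_g .
$$

The level of $w$ therefore lies in $[t_1,t_g]$, and so it is at least $t_j$. Hence $w/\vartheta_{j-1}$ exceeds every real number, and

$$
y_1-b_{j-1}w>(b_l-b_{j-1})w>\vartheta_{j-1}.
$$

Thus cut $j-1$ is violated too, and the oracle does not return cut $l$. This proves the claim.

The second stage starts with a state in $E_g$. After at most $g-2$ further calls the state is still in $E_2$. This field does not contain $w^*$, whose level is $t_1$. So the method needs at least $g-1$ further calls.

We have shown that, for a set of random choices of probability at least $1/2$, the method makes at least $K+g-1$ calls for all large $\tau$. It always makes at least $K$ calls. Fatou's lemma and (6.1) complete the proof. ■

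The first stage does not use the bound on storage. With $K=M$ it shows that every correct method may need $M$ calls. Thus the leading term in Theorem 5.3(c) is optimal even among methods with unlimited storage.

## 7. Conclusions

We have measured the cost of a priori bounded storage for exact decomposition in the semialgebraic register model. On individual problems it is unbounded: matching $k$ iterations of Kelley's method requires of order $k/\log k$ registers, even with three linking variables and exact block subproblems. In the worst case over problems with $M$ cuts, for adaptive separation oracles in a fixed dimension of at least four, it is about $M/s$ extra calls. That bound is attained, up to a power of $\log s$, by a descent method with finite termination.

These results concern exact termination rather than rates of convergence. The hard problems depend on the method and may be very badly conditioned, and in Theorem 3.1 their size grows with $T$. Algorithm 4.3 saves storage and oracle calls, but it enumerates triangulations. We do not know whether polynomially many small linear programs per iteration would suffice instead. Nor do we know whether Theorem 6.1 holds for the subgradient oracle of a finite-valued function.

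## References

[1] Assadi S., Karpov N., Zhang Q. Distributed and streaming linear programming in low dimensions. *Proceedings of PODS*, 2019. arXiv:1903.05617.

[2] Blumer A., Ehrenfeucht A., Haussler D., Warmuth M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, **36** (1989), 929–965.

[3] Bochnak J., Coste M., Roy M.-F. Real Algebraic Geometry. Berlin, Springer, 1998.

[4] Clarkson K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, **42** (1995), 488–499.

[5] Dadush D., Végh L. A., Zambelli G. On finding exact solutions of linear programs in the oracle model. *Proceedings of SODA*, 2022. arXiv:2606.11820.

[6] Dwork C., Naor M., Wee H. Pebbling and proofs of work. In: Advances in Cryptology, CRYPTO 2005. Lecture Notes in Computer Science 3621. Berlin, Springer, 2005, 37–54.

[7] Engler A. J., Prestel A. Valued Fields. Berlin, Springer, 2005.

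[8] Haussler D., Welzl E. ε-nets and simplex range queries. *Discrete and Computational Geometry*, **2** (1987), 127–151.

[9] Hopcroft J., Paul W., Valiant L. On time versus space. *Journal of the ACM*, **24** (1977), 332–337.

[10] Kelley J. E. The cutting-plane method for solving convex programs. *Journal of the SIAM*, **8** (1960), 703–712.

[11] Kiwiel K. C. An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming*, **27** (1983), 320–341.

[12] Kiwiel K. C. A decomposition method for linear programs with dual block angular structure. *Control and Cybernetics*, **15** (1986), No. 3–4.

[13] Lin Z., Zhang Z. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[14] Marsden A., Sharan V., Sidford A., Valiant G. Efficient convex optimization requires superlinear memory. *Proceedings of COLT*, 2022.

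[15] Megiddo N. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, **31** (1984), 114–127.

[16] Meiser S. Point location in arrangements of hyperplanes. *Information and Computation*, **106** (1993), 286–303.

[17] Paul W. J., Tarjan R. E., Celoni J. R. Space bounds for a game on graphs. *Mathematical Systems Theory*, **10** (1977), 239–251.

[18] Ruszczyński A. A regularized decomposition method for minimizing a sum of polyhedral functions. *Mathematical Programming*, **35** (1986), 309–333.

[19] Vaidya P. M. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, **73** (1996), 291–341.

[20] Yu J., Blanchard M. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
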